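\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kernel-based $L_2$-Boosting without Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy boosting on kernel-based weak learners eventually interpolates the noisy outputs, and its known guarantees require that it be stopped in time. We prove that for a class of fixed Mercer kernels no stopping rule is needed. If the bulk of the spectrum of the kernel matrix is asymptotically flat and comparable with the smallest eigenvalue, then the clipped iterates of $L_2$-Boosting are consistent simultaneously at all large iteration numbers. This holds for exact line search, for shrinkage and truncation, for the re-scaled algorithm KReBooT, and along the kernel LASSO path. Nothing is assumed about the regression function or the noise except that the outputs are bounded. One explicit radial kernel has this property in every Euclidean space, for every compactly supported input distribution of positive correlation dimension. The result is not a consequence of benign overfitting. We construct kernels with an arbitrarily nearly flat bulk whose interpolants are consistent, while KReBooT passes through the zero predictor at a late stage of its run.
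\end{abstract}

\noindent{\bf Keywords:} Learning theory, kernel methods, boosting, overfitting resistance, interpolation

\section{Introduction}

Regression seeks the dependence of an output on an input from $m$ noisy observations. Kernel-based boosting builds its estimate one term at a time. Each iteration selects the kernel function, centered at an observed input, that is most correlated with the residual, and adds a multiple of it to the estimator \citep{Friedman,Vincent}. The residual tends to zero, so the estimator ends up reproducing the noise. Boosting has nevertheless long had a reputation for resisting overfitting \citep{Schapire,BuhlmannYu,Wyner}.

Statistical theory supports this reputation only in part. Greedy boosting is known to be consistent when the number $k$ of iterations grows slowly enough with $m$ or is selected from the data \citep{ZhangYu,Buhlmann,Barron}. One line of work enlarges the range of safe values of $k$. \citet{Lin} did so for a linear method, boosted kernel ridge regression. For greedy selection, \citet{WGL} introduced kernel-based re-scaled boosting with truncation (KReBooT), which keeps the $\ell_1$ norm of the $k$-th iterate below $c_0\log(k+1)$. Under a source condition and eigenvalue decay of order $j^{-1/s}$, they bounded its excess risk for large $k$ by a multiple of $m^{-1/(1+s)}\log^2 k$, and called this near overfitting resistance. The logarithm reflects the slow growth of the constraint. KReBooT also converges to the interpolant, and the bound becomes void on the way there. This leaves the underlying question open: \emph{is there a fixed kernel for which greedy boosting may be stopped at any large time whatsoever?}

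Work on benign overfitting describes the end point of the run. In fixed dimension, the interpolant is inconsistent for the Laplace kernel and a range of Sobolev kernels \citep{Rakhlin,Buchholz}. It can be consistent when the eigenvalues decay like $1/(j\log^\beta j)$, because the tail of the spectrum then acts as a ridge penalty \citep{BLLT,Mallinar,BS24}. \citet{Haas} obtained consistency for very general distributions with spiky kernels that change with $m$. Results in the $\ell_1$ geometry concern high-dimensional linear models and treat the minimum norm interpolant \citep{WDY,BS26}, or the interpolant and an early stopped flow \citep{Su}. None of these works controls the long stretch during which a greedy algorithm has fitted some of the noise but not all of it.

In this paper, we answer the question in the affirmative. Under a spectral condition on the kernel matrix, we show that the \emph{supremum} of the excess risk over all $k\ge k_0$ is small, with $k_0$ independent of $m$. The theorem covers the classical $L_2$-Boosting algorithm with full steps, which has no regularization parameter at all. It also covers shrinkage, truncation, KReBooT and the kernel LASSO. We verify the condition for explicit radial kernels under a weak assumption on the inputs. To our knowledge, this is the first consistency theorem for greedy $L_2$-Boosting on noisy data that holds along the entire path to interpolation. We also show that consistency at the end point does not imply consistency along the path, and that our flatness condition cannot be replaced by flatness up to any fixed factor.

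The result has limits. It gives no learning rate, and our example kernels are much rougher than those of \citet{WGL}, so it does not improve their rate in their setting. It concerns estimators clipped to the range of the outputs. It does not cover re-scaled boosting without truncation.

Section \ref{Sec.Alg} describes the algorithms. Section \ref{Sec.Main} states the theorems on overfitting resistance. Section \ref{Sec.Ex} gives the examples and the counterexample, and Section \ref{Sec.Proof} contains the proofs.

\section{Kernel-based Boosting Algorithms}\label{Sec.Alg}

Let $(\X,d)$ be a compact metric space and $D=\{(x_i,y_i)\}_{i=1}^m\subset\X\times[-M,M]$ a sample. Let $K$ be a Mercer kernel on $\X$ with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(\cdot,x)$ and $\K=(K(x_i,x_j))_{i,j\le m}$, and let $\mathcal H_{K,D}$ be the span of $K_{x_1},\dots,K_{x_m}$. We identify a function with the vector of its values on the sample, write $y=(y_i)_{i\le m}$, and put $\langle f,g\rangle_m=\frac1m\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_m$.

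The set of weak learners is $S=\{w_iK_{x_i}\}_{i=1}^m$, where either $w_i=1$ for all $i$ or $w_i=1/\|K_{x_i}\|_m$ for all $i$. The first choice is that of \citet{WGL}. The second selects the weak learner with the best least squares fit. Both algorithms below start from $f_{D,0}=0$ and choose, with arbitrary tie-breaking,
\begin{equation}\label{select}
 g_k\in\arg\max_{g\in S}|\langle y-f_{D,k},g\rangle_m|,\qquad k=0,1,\dots.
\end{equation}

\noindent{\it $L_2$-Boosting.} Fix $\theta_k\in(0,1]$ with $\sum_k\theta_k=\infty$. Put $f_{D,k+1}=f_{D,k}+\beta_kg_k$, where $\beta_k$ has the sign of $\langle y-f_{D,k},g_k\rangle_m$ and
\begin{equation}\label{step}
 \theta_k|\langle y-f_{D,k},g_k\rangle_m|\le|\beta_k|\le\frac{|\langle y-f_{D,k},g_k\rangle_m|}{\|g_k\|_m^2}.
\end{equation}
The step may depend on the data in any way within these bounds. Since $\|g_k\|_m\le1$, the rule includes exact line search and line search multiplied by a fixed learning rate in $(0,1]$. It also includes line search over $[-h_k,h_k]$ with $h_k>0$ and $\sum_kh_k=\infty$, as in \citet{ZhangYu}; take $\theta_k=\min\{1,h_k/M\}$.

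\medskip
\noindent{\it KReBooT} \citep{WGL}. Take $w_i=1$, $\alpha_k=\frac2{k+2}$ and $l_k=c_0\log(k+1)$ with $c_0>0$. For $k\ge1$, let $f_{D,k}$ minimize $\|y-f\|_m$ among the functions
$$
 f=(1-\alpha_k)f_{D,k-1}+\beta g_{k-1},\qquad|\beta|\le\alpha_kl_k .
$$

Let $B_L=\{\sum_ia_iK_{x_i}:\sum_i|a_i|\le L\}$. The kernel LASSO estimator $\hat f_L$ is the minimizer of $\|y-f\|_m$ over $B_L$. KReBooT tracks it at a speed that does not depend on the sample. The proof is the usual Frank--Wolfe recursion \citep{Jaggi,WGL}.

\begin{lemma}\label{Lem.track}
The KReBooT iterates satisfy $f_{D,k}\in B_{l_k}$ and $\|f_{D,k}-\hat f_{l_k}\|_m\le\eps_k$, where the sequence $\eps_k\to0$ depends only on $c_0$ and $M$.
\end{lemma}

\begin{proof}
The inclusion follows by induction. Let $j\ge0$ and $h\in B_{l_j}$, and put $E_k=\|y-f_{D,k}\|_m^2-\|y-h\|_m^2$. For $k>j$, compare the line search with the step $\beta=\pm\alpha_kl_k$. By (\ref{select}) and convexity,
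$$
 E_k\le E_{k-1}-2\alpha_k\langle y-f_{D,k-1},h-f_{D,k-1}\rangle_m+4\alpha_k^2l_k^2\le(1-\alpha_k)E_{k-1}+4\alpha_k^2l_k^2 .
$$
Multiplying by $(k+1)(k+2)$ and summing gives
$$
 (k+1)(k+2)E_k\le(j+1)(j+2)E_j+16kl_k^2 .
$$
The choice $j=0$, $h=0$ shows that $\|y-f_{D,k}\|_m$ is uniformly bounded. Now take $j=\lfloor k/\log k\rfloor$ and $h=(l_j/l_k)\hat f_{l_k}$. Since $l_j/l_k\to1$ and $\|\hat f_{l_k}\|_m\le2M$, the difference $\|y-f_{D,k}\|_m^2-\|y-\hat f_{l_k}\|_m^2$ tends to zero uniformly. It is at least $\|f_{D,k}-\hat f_{l_k}\|_m^2$, because $\hat f_{l_k}$ is the projection of $y$ onto a convex set containing $f_{D,k}$.
\end{proof}

If $\K$ is invertible, both algorithms converge to the interpolant $f_{D,\infty}\in\mathcal H_{K,D}$ of the data. For KReBooT this follows from Lemma \ref{Lem.track}. For $L_2$-Boosting, step $k$ multiplies the training error by at most $1-c\theta_k$, with $c>0$ depending on the inputs. Thus neither algorithm avoids overfitting by failing to fit the noise.

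\section{Overfitting Resistance Analysis}\label{Sec.Main}

Let the sample be drawn independently from a distribution $\rho$ on $\X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. The generalization error $\mathcal E(f)=\int(f(x)-y)^2d\rho$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. We write $\pi_Mf$ for $f$ clipped to $[-M,M]$. Clipping is applied only when predicting. The abbreviation \emph{whp} means with probability tending to one as $m\to\infty$.

We make two assumptions. Neither involves the outputs.

\begin{assumption}\label{A1}
The kernel is universal, that is, $\mathcal H_K$ is dense in $C(\X)$.
\end{assumption}

This is the usual condition for learning an arbitrary regression function. For the second assumption, let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\K$ and $T=\sigma_{\lceil m/2\rceil}$ their median.

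\begin{assumption}\label{A2}
There is a constant $C_0\ge1$ such that for every $\eps>0$, whp,
$$
 0<T\le C_0\sigma_m\qquad\mbox{and}\qquad\#\{j:|\sigma_j/T-1|>\eps\}\le\eps m .
$$
\end{assumption}

Assumption \ref{A2} says that the bulk of the spectrum is flat. The level $T$ may tend to zero, and the largest eigenvalues are of order $m$, so $\K$ is still badly conditioned. Conditions on the lower part of the spectrum are familiar in benign overfitting, where a bounded condition number is the usual requirement \citep{Tsigler,BS24}. Our main result is the following.

\begin{theorem}\label{Thm.boost}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $f_{D,k}$ be the $L_2$-Boosting iterates defined by (\ref{select}) and (\ref{step}). For every $\eps>0$ there is a $k_0$, independent of $m$, such that whp
\begin{equation}\label{main}
 \sup_{k\ge k_0}\big\{\mathcal E(\pi_Mf_{D,k})-\mathcal E(f_\rho)\big\}\le\eps .
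\end{equation}
\end{theorem}

The same holds under structure constraints.

\begin{theorem}\label{Thm.lasso}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $\eps>0$ there is an $L_0$, independent of $m$, such that whp
$$
 \sup_{L\ge L_0}\big\{\mathcal E(\pi_M\hat f_L)-\mathcal E(f_\rho)\big\}\le\eps .
$$
Moreover, the conclusion of Theorem \ref{Thm.boost} holds for KReBooT with any $c_0>0$.
\end{theorem}

By (\ref{main}), every stopping rule that tends to infinity in probability is consistent. This includes never stopping, and it includes a rule chosen by an adversary who knows $\rho$. In the theorems of \citet{ZhangYu}, \citet{Buhlmann} and \citet{WGL}, consistency requires an upper bound on $k$ in terms of $m$. Here there is none. For labels $y\in\{-1,1\}$, the excess misclassification error of the sign of $f$ is at most $\|\pi_1f-f_\rho\|_\rho$. Hence the classifiers along the whole path are Bayes consistent, with no need for clipping.

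We outline the proof. Put $A=T\K^{-1}$. We first show that the risk of any $f\in\mathcal H_{K,D}$ is controlled by the part of its residual $r=y-f$ that lies outside the bulk, namely $(I-A)r$. This is a uniform version of the leave-one-out formula. The noise lies in the bulk, so it remains to prove that greedy steps do not push the residual out of it. This is not clear, since the steps are nonlinear in $y$ and each of them changes the correlations with all weak learners by an amount that can be as large as the correlations themselves. Our main tool is a recurrence argument (Step 4 of Proposition \ref{Prop.diss}). It shows that a weak learner that is globally best at one time is, at most nearby times, almost best among its neighbors. From this we deduce that the training error falls at least as fast as the noise is removed from the residual.

\section{Examples}\label{Sec.Ex}

Let $\X\subset\R^d$ be compact. We consider mixtures of Gaussian kernels,
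\begin{equation}\label{radial}
 K(x,x')=\int_0^\infty e^{-\|x-x'\|^2/u^2}\nu(du)=:1-\omega(\|x-x'\|),
\end{equation}
where $\nu$ is a probability measure on $(0,\infty)$. We ask that for some $C>0$ and $0<\gamma\le d$, two independent inputs satisfy
\begin{equation}\label{ball}
 P\{\|x-x'\|\le r\}\le Cr^\gamma,\qquad r>0 .
\end{equation}
This says that $\rho_X$ has positive lower correlation dimension. It holds with $\gamma=d$ for every square integrable density. With smaller $\gamma$, it holds for bounded densities on compact submanifolds and for many fractal measures. It is slightly weaker than the condition on the inputs in \citet{Haas}.

\begin{theorem}\label{Thm.radial}
Let (\ref{radial}) and (\ref{ball}) hold. Then Assumptions \ref{A1} and \ref{A2} hold in each of the following cases, where all limits are as $r\to0$.
\begin{itemize}
\item[(a)] $\omega(r^2)/\omega(r)\to1$.
\item[(b)] $\gamma=d$, $\omega(2r)/\omega(r)\to1$ and $\liminf\omega(r^2)/\omega(r)>0$.
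\end{itemize}
\end{theorem}

\begin{corollary}\label{Cor}
Define $K(x,x)=1$ and, for $x\ne x'$,
$$
 K(x,x')=1-\frac1{1+\log\big(1+\log(1+\|x-x'\|^{-2})\big)} .
$$
Then Theorems \ref{Thm.boost} and \ref{Thm.lasso} apply in every dimension $d$, to every compactly supported $\rho$ that satisfies (\ref{ball}). If $\rho_X$ has a square integrable density, they also apply to the kernel $1-1/(1+\log(1+\|x-x'\|^{-2}))$.
\end{corollary}

These kernels are continuous and do not depend on $m$, $d$ or $\rho$. With the first one and exact line search, boosting is a consistent method with no parameter to tune.

One might expect the whole path to be consistent whenever its end point is. One might also expect a bounded condition number of the bulk to suffice. The next theorem refutes both expectations.

\begin{theorem}\label{Thm.counter}
For every $\kappa>1$ there are a universal Mercer kernel on a compact metric space and a distribution with bounded outputs and constant $f_\rho>0$ such that the following hold.
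\begin{itemize}
\item[(i)] For every $\eps\in(0,1)$, whp $0<\sigma_{\lceil\eps m\rceil}\le(\kappa+\eps)\sigma_m$.
\item[(ii)] The interpolant is consistent: $E\|\pi_Mf_{D,\infty}-f_\rho\|_\rho^2\to0$.
\item[(iii)] For every $c_0>0$ there are deterministic $k_m\to\infty$ such that the KReBooT iterates satisfy $E\|\pi_Mf_{D,k_m}\|_\rho^2\to0$ along a subsequence of sample sizes.
\end{itemize}
\end{theorem}

At iteration $k_m$ the estimator carries no signal at all, although its limit recovers $f_\rho$.

\section{Proofs}\label{Sec.Proof}

\subsection{Preliminary estimates}

In Sections 5.1--5.3, Assumptions \ref{A1} and \ref{A2} are in force. By scaling we take $M=1$ and write $\pi=\pi_1$. We replace $\X$ by the support of $\rho_X$, which preserves universality by Tietze's theorem. Using conditional quantiles, we realize $y_i$ as a fixed measurable function of $(x_i,U_i)$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the inputs.

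The symbol $o_P(1)$ denotes a quantity that tends to zero in probability; for vectors this refers to $\|\cdot\|_m$. We write $a\cdot z=\sum_ia_iz_i$ and $|a|_1=\sum_i|a_i|$, and $\|\cdot\|$ is the operator norm. Put
$$
 A=T\K^{-1},\qquad \eta=T/m,\qquad G=\K^2/m .
$$
Since ${\rm tr}\,\K\le m$, we have $\eta\le2/m$. By Assumption \ref{A2}, whp $\|A\|\le C_0$ and $\|I-A\|\le C_0$, and $\frac1m{\rm tr}(I-A)^2=o_P(1)$. We will often use the identity
\begin{equation}\label{pair}
 \langle z,\K a\rangle_m=\eta\,a\cdot A^{-1}z,\qquad a,z\in\R^m .
\end{equation}

Let $L_K\varphi=\int K_x\varphi(x)d\rho_X$. This operator is self-adjoint on $L^2(\rho_X)$ and is injective by universality, so its range is dense. The functions $L_K^2\varphi$ with $\varphi$ bounded are moreover dense in $C(\X)$. Indeed, if a signed measure $\mu$ annihilates them, then the continuous function $\int K_xd\mu$ is orthogonal to the range of $L_K$. It therefore vanishes on $\X$, and universality gives $\mu=0$. For bounded $\varphi$, the law of large numbers in $\mathcal H_K$ shows that $\frac1m\sum_i\varphi(x_i)K_{x_i}\to L_K\varphi$ uniformly, in probability.

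The first lemma says that $A$ removes the signal and keeps the noise.

\begin{lemma}\label{Lem.A}
For every bounded measurable function $\psi$ of $(x,U)$,
$$
 A\psi=\psi-E[\psi|x]+o_P(1).
$$
In particular, $Ay=y-f_\rho+o_P(1)$ and $(I-A)Ay=o_P(1)$. For every $\eps>0$ there is an $R_\eps\ge1$ such that whp some $h\in B_{R_\eps}$ satisfies $\|y-Ay-h\|_m\le\eps$.
\end{lemma}

\begin{proof}
Let $\bar\psi=E[\psi|x]$. Given the inputs, the entries of $\psi-\bar\psi$ are independent and centered. The conditional mean of $\|(I-A)(\psi-\bar\psi)\|_m^2$ is thus at most $\|\psi\|_\infty^2\frac1m{\rm tr}(I-A)^2=o_P(1)$.

Next choose a bounded $\varphi$ with $\|\bar\psi-L_K\varphi\|_\rho<\eps/2$ and put $h=\frac1m\sum_i\varphi(x_i)K_{x_i}\in B_{\|\varphi\|_\infty}$. Whp $\|\bar\psi-h\|_m\le\eps/2$. Since $Ah=\eta\varphi$, we get $\|A\bar\psi\|_m\le C_0\eps$ whp. As $\eps$ is arbitrary, the first assertion follows. The same $h$, for $\psi=y$, proves the last one.
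\end{proof}

The second lemma reduces the generalization error to a quantity computed on the sample. The vector $f-Af$ is the leave-one-out prediction with the diagonal of $\K^{-1}$ replaced by the constant $1/T$, in the spirit of generalized cross-validation. The proof uses the symmetrization of Vapnik and Chervonenkis.

\begin{lemma}\label{Lem.transfer}
Uniformly over $f\in\mathcal H_{K,D}$ with $\|f\|_m\le3$,
$$
 \|\pi f-f_\rho\|_\rho\le\|(I-A)(y-f)\|_m+o_P(1).
$$
\end{lemma}

\begin{proof}
Let $\chi(t)=\min\{t^2,4\}$, so that $(\pi f-f_\rho)^2\le\chi(f-f_\rho)$. We have
$$
 f-Af-f_\rho=(y-Ay-f_\rho)-(I-A)(y-f).
$$
By Lemma \ref{Lem.A}, it suffices to show for each $\eps>0$ that whp no admissible $f$ satisfies
\begin{equation}\label{viol}
 \int\chi(f-f_\rho)d\rho_X>\frac1m\sum_{i=1}^m\chi\big((f-Af-f_\rho)_i\big)+\eps .
\end{equation}

Draw further inputs $x_{m+1},\dots,x_{2m}$. Let $\K'$ be the kernel matrix of all $2m$ inputs and $T'$ its median eigenvalue. For small $\zeta>0$, let $F\subset\R^{2m}$ be spanned by the eigenvectors of $\K'$ with eigenvalues outside $[(1-\zeta)T',(1+\zeta)T']$. Whp $\dim F\le2\zeta m$. By Cauchy interlacing, $T$ lies between the eigenvalues of $\K'$ of ranks $\lceil m/2\rceil$ and $m+\lceil m/2\rceil$. Hence whp $|T/T'-1|\le\zeta$, and $\K'/T-I$ has norm at most $3\zeta$ on $F^\perp$.

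Given $f$, define $z=(\K'/T-I)(Af,0)\in\R^{2m}$. Its first $m$ entries form $f-Af$, and its last $m$ entries are $f(x_{m+1}),\dots,f(x_{2m})$. Its projection $\tilde z$ onto $F$ satisfies $|z-\tilde z|_1\le13C_0\zeta m$. For $z\in\R^{2m}$ put
$$
 Z(z)=\frac1m\sum_{i=1}^m\big[\chi(z_{m+i}-f_\rho(x_{m+i}))-\chi(z_i-f_\rho(x_i))\big].
$$
Suppose that (\ref{viol}) holds for some $f$, and fix one such $f$ given $D$. For large $m$, Chebyshev's inequality gives $Z(z)>\eps/2$ with conditional probability at least $1/2$. Since $\chi$ is $4$-Lipschitz, this implies $Z(\tilde z)>\eps/4$ when $\zeta$ is small. So the probability of (\ref{viol}) is at most
$$
 2P\Big\{\dim F\le2\zeta m,\ \sup_{\tilde z\in F}Z(\tilde z)>\eps/4\Big\}+o(1).
$$

Write $\chi(t)=\int_0^4({\bf 1}\{t>\sqrt u\}+{\bf 1}\{-t>\sqrt u\})du$. On the last event, some vector in $F+{\rm span}\{f_\rho,1\}$ has at least $\eps m/32$ more positive entries in its second half than in its first half. The positivity sets of a linear space have VC dimension at most the dimension of the space, here at most $3\zeta m$. By Sauer's lemma there are at most $(2/\zeta)^{3\zeta m}$ of them \citep[Chapter 13]{DGL}. Now swap each pair $(x_i,x_{m+i})$ independently with probability $1/2$. This preserves the law of the inputs and permutes the coordinates of $F$ accordingly. By Hoeffding's inequality, the event has probability at most $(2/\zeta)^{3\zeta m}\exp(-(\eps/32)^2m/2)$, which tends to zero for small $\zeta$.
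\end{proof}

We next construct local averaging matrices. For each $\delta>0$, fix a finite continuous partition of unity $\{\phi_l\}$ on $\X$, consisting of nonzero functions whose supports have diameter at most $\delta$. Divide $[0,1]$ into $N=\lceil1/\delta\rceil$ equal intervals $I_b$, and put $\phi_{lb}(x,U)=\phi_l(x){\bf 1}_{I_b}(U)$. Define
$$
 P_Xz=\sum_l\frac{\langle\phi_l,z\rangle_m}{\langle\phi_l,1\rangle_m}\phi_l,\qquad
 Pz=\sum_{l,b}\frac{\langle\phi_{lb},z\rangle_m}{\langle\phi_{lb},1\rangle_m}\phi_{lb},\qquad Q=P-P_X .
$$
The denominators converge to positive constants. Both $P$ and $P_X$ are symmetric, positive semidefinite and stochastic, and their $(i,j)$ entries vanish when $d(x_i,x_j)>\delta$. The Cauchy--Schwarz inequality gives $P_X\preceq P$, so $0\preceq Q\preceq I$.

\begin{lemma}\label{Lem.P}
For each fixed $\delta>0$ the following hold.
\begin{itemize}
\item[(a)] Whp $\max_{i,j}|Q_{ij}|\le C_\delta/m$, for a constant $C_\delta$.
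\item[(b)] $\|AP_X\|=o_P(1)$ and $\sup_{\|z\|_m\le1}\|Q(I-A)z\|_\infty=o_P(1)$. Hence $\|(I-A)Q\|=o_P(1)$.
\item[(c)] For every $\zeta>0$ there is a constant $C_{\delta,\zeta}$ such that whp
$$
 |P_Xa|_1\le\zeta|a|_1+C_{\delta,\zeta}\|Ga\|_\infty\qquad\mbox{for all }a\in\R^m .
$$
\end{itemize}
Moreover, for every $\eps>0$ there is a $\delta_\eps>0$ such that, for each fixed $\delta\le\delta_\eps$, whp $\|y-Py\|_m\le\eps$.
\end{lemma}

\begin{proof}
Put $\psi_{lb}=\phi_{lb}-\phi_l/N$. By the law of large numbers, uniformly in $i$ and $j$,
$$
 mQ_{ij}=\sum_{l,b}\frac{N\,\psi_{lb}(x_i,U_i)\psi_{lb}(x_j,U_j)}{\int\phi_ld\rho_X}+o_P(1).
$$
This proves (a). Since $E[\psi_{lb}|x]=0$, Lemma \ref{Lem.A} gives $(I-A)\psi_{lb}=o_P(1)$ and $A\phi_l=o_P(1)$. Part (b) follows, as $A$ and $Q$ are symmetric.

For (c), choose bounded $\varphi_l$ with $\sum_l\|\phi_l-L_K^2\varphi_l\|_\infty<\zeta$. The vector $G\varphi_l/m=(\K/m)^2\varphi_l$ approximates $L_K^2\varphi_l$ uniformly on the sample. Thus whp
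$$
 |P_Xa|_1\le\sum_l|a\cdot\phi_l|\le\zeta|a|_1+\sum_l|\langle Ga,\varphi_l\rangle_m|\le\zeta|a|_1+\|Ga\|_\infty\sum_l\|\varphi_l\|_\infty .
$$
Finally, approximate $y$ in $L^2$ within $\eps/3$ by a continuous function $\psi$ of $(x,U)$. For small $\delta$ we have $\|\psi-P\psi\|_\infty\le\eps/2$. Since $\|I-P\|\le1$, the last assertion follows.
\end{proof}

Lemmas \ref{Lem.A} and \ref{Lem.P}, together with $(I-Q)^2\preceq I-Q$, give two bounds that hold uniformly over $\|r\|_m\le1$:
\begin{align}
 \|(I-A)r\|_m&\le C_0\|r-Ay\|_m+o_P(1),\label{safe1}\\
 \|(I-A)r\|_m&\le C_0\langle r,(I-Q)r\rangle_m^{1/2}+o_P(1).\label{safe2}
\end{align}

\subsection{Proof of Theorem \ref{Thm.boost}}

The proof has four parts: the early iterations, the control of large correlations, a dissipation inequality, and the generalization error analysis.

Let $V=\{\pm w_ie_i\}_{i=1}^m$, where $e_i$ are the coordinate vectors. The signed weak learners are then $\K v$ with $v\in V$. Define
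$$
 \|z\|_*=\max_{v\in V}v\cdot z,\qquad \varpi(\delta)=\sup_{d(x,x')\le\delta}\|K_x-K_{x'}\|_\infty,
$$
so that $\varpi(\delta)\to0$ as $\delta\to0$. By equicontinuity, $\|K_x\|_m\to\|K_x\|_\rho$ uniformly in $x$, in probability. The limit is bounded away from zero, since $K(x,x)>0$ and $\rho_X$ has full support. Hence there is a constant $C_1\ge2$ such that whp, for all $i,j$ and $v\in V$,
\begin{equation}\label{weights}
 1\le w_i\le C_1,\qquad \frac{w_i}{w_j}\le1+C_1\varpi(d(x_i,x_j)),\qquad \frac1{C_1-1}\le v\cdot Gv\le1 .
\end{equation}
Since $(Gv)_i=\langle K_{x_i},\K v\rangle_m$ and $\|\K v\|_m\le1$, we also have
\begin{equation}\label{modulus}
 \|Gv\|_*\le1,\qquad|(Gv)_i-(Gv)_j|\le\varpi(d(x_i,x_j)).
\end{equation}
In this subsection, $C$ denotes constants that depend only on $C_0$ and $C_1$.

Put $r_k=y-f_{D,k}$, $s_k=A^{-1}r_k$, $n_k=\|s_k\|_*$ and $b_k=|\beta_k|/\eta$. By (\ref{pair}), $s_k$ is the vector of residual correlations in units of $\eta$. For some $v_k\in V$, the iteration reads
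\begin{equation}\label{dyn}
 r_{k+1}=r_k-\eta b_k\K v_k,\quad s_{k+1}=s_k-b_kGv_k,\quad v_k\cdot s_k=n_k,\quad\theta_kn_k\le b_k\le\frac{n_k}{v_k\cdot Gv_k}.
\end{equation}
In particular, $n_{k+1}\le n_k+b_k\le C_1n_k$. Expanding the square gives, for every $z\in\R^m$,
\begin{equation}\label{fejer}
 \|r_{k+1}-z\|_m^2\le\|r_k-z\|_m^2-\eta^2b_k\big(n_k-2\|A^{-1}z\|_*\big).
\end{equation}
This is the basic inequality of subgradient descent, of which boosting is an instance \citep{FGM}. Taking $z=0$ shows that $\|r_k\|_m\le1$ is nonincreasing and that
\begin{equation}\label{energy}
 \sum_k\theta_kn_k^2\le\sum_kb_kn_k\le\eta^{-2}.
\end{equation}
Hence $\liminf_kn_k=0$. Fix $\eps\in(0,1)$ and define
$$
 k_1=\min\{k:n_k\le2C_1\},\qquad k_2=\min\{k:n_k\le\eps\}\ge k_1 .
$$

\subsubsection{The early iterations}

\begin{lemma}\label{Lem.early}
There is a $k_0$, independent of $m$, such that whp $\|r_k-Ay\|_m\le\eps$ whenever $\min\{k_0,k_1\}\le k\le k_1$.
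\end{lemma}

\begin{proof}
Put $\xi_k=r_k-Ay$. Since $\|y\|_*\le C_1$, (\ref{fejer}) shows that $\|\xi_k\|_m$ is nonincreasing for $k\le k_1$. Take $h\in B_R$ with $R=R_{\eps/2}$ from Lemma \ref{Lem.A}, and put $S_j=R+\sum_{i<j}\eta b_i$. From $\xi_j=(y-Ay-h)+(h-f_{D,j})$ and (\ref{pair}) we get
$$
 \|\xi_j\|_m^2\le\frac\eps2\|\xi_j\|_m+\eta(n_j+C_1)S_j .
$$
Suppose that $k\le k_1$ and $\|\xi_k\|_m>\eps$. Then $\eta(n_j+C_1)S_j\ge\eps^2/2$ for all $j\le k$. For $j<k$ we have $n_j>C_1$, so $\eta n_j\ge\eps^2/(4S_j)$. By (\ref{energy}),
$$
 \log\frac{S_k}R\le\sum_{j<k}\frac{\eta b_j}{S_j}\le\frac4{\eps^2}.
$$
With $c=\eps^2e^{-4/\eps^2}/(4R)$, it follows that $\eta n_j\ge c$ for $j<k$ and that $\eta(n_k+C_1)\ge2c$. The first bound and (\ref{energy}) give $\sum_{j<k}\theta_j\le c^{-2}$, so $k<k_0$ for a constant $k_0$. The second gives $k<k_1$ for large $m$, because $\eta\le2/m$.
\end{proof}

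\subsubsection{Control of large correlations}

The sequence $n_k$ need not be monotone. We show that its large values after time $k_1$ contribute little to (\ref{energy}). The argument is the level set iteration behind Gehring's lemma.

\begin{lemma}\label{Lem.large}
There is a $\Lambda\ge1$, depending only on $\eps$ and $C_1$, such that
$$
 \sum_{k\ge k_1,\ n_k>\Lambda}b_kn_k\le\eps\eta^{-2}.
$$
\end{lemma}

\begin{proof}
For $\lambda\ge2C_1$, let $W(\lambda)$ be the above sum with $\lambda$ in place of $\Lambda$. Consider a maximal run $i\le k<j$ of indices $k\ge k_1$ with $n_k>\lambda$. It is finite, and $i>k_1$, so $n_i\le C_1\lambda$. Summing (\ref{fejer}) over the run with $z=r_i$ gives $\sum_{i\le k<j}b_k(n_k-2C_1\lambda)\le0$. Sum over all runs and split according to whether $n_k>4C_1\lambda$:
$$
 W(\lambda)\le2C_1\lambda\sum_{k\ge k_1,\ n_k>\lambda}b_k\le\tfrac12W(4C_1\lambda)+2C_1\big(W(\lambda)-W(4C_1\lambda)\big).
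$$
Thus $W(4C_1\lambda)\le\frac{4C_1-2}{4C_1-1}W(\lambda)$. Iterating from $W(2C_1)\le\eta^{-2}$ proves the lemma.
\end{proof}

\subsubsection{The dissipation inequality}

For the matrix $Q$ with mesh $\delta$, define
$$
 \Phi_\delta(r)=\|r\|_m^2-\langle Ar,QAr\rangle_m .
$$
The second term measures the noise that remains in the residual. We prove that $\Phi_\delta$ hardly increases along the run. The mesh is found by a pigeonhole argument over scales, of the kind used in regularity lemmas and in the metastability arguments of \citet{Tao}.

\begin{proposition}\label{Prop.diss}
There is a finite set $\mathcal D\subset(0,\delta_\eps]$, independent of $m$, such that whp the following holds. For each $k\in[k_1,k_2]$ there is a $\delta\in\mathcal D$ with
$$
 \Phi_\delta(r_k)\le\Phi_\delta(r_{k_1})+C\eps .
$$
\end{proposition}

\begin{proof}
{\it Step 1: Constants.} Put $\Lambda'=C_1\Lambda$ and $\zeta=\eps^2/\Lambda'$. Starting from $\tau_0=1$, choose successively $\delta_p\in(0,\delta_\eps]$ and $\tau_{p+1}$ so that
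\begin{equation}\label{scales}
 C_1(\tau_p+\Lambda')\varpi(\delta_p)\le\zeta,\qquad\tau_{p+1}=4\big(\tau_p+\Lambda'+2\Lambda'C_{\delta_p,\zeta}/\zeta\big).
\end{equation}
Consider the pairs $(c,z)\in\R\times\R^m$ with
\begin{equation}\label{pattern}
 |c|\le\Lambda,\qquad\|z\|_\infty\le2\Lambda,\qquad|z_i-z_j|\le\tau_p\varpi(d(x_i,x_j)).
\end{equation}
Partition $\X$ into finitely many sets of small diameter, and round $c$ and one entry of $z$ from each occupied set to a fine grid. This sorts the pairs into at most $N_p$ classes, such that within a class the functions $v\mapsto c-v\cdot z$ on $V$ differ by at most $\zeta$. The number $N_p$ does not depend on $m$ or on the sample. Put
$$
 p_0=0,\qquad p_{j+1}=p_j+\lceil N_{p_j}/\zeta\rceil,\qquad J=\lceil2\Lambda/\zeta^2\rceil,\qquad\mathcal D=\{\delta_p:p<p_J\}.
$$
All these quantities are independent of $m$. We may therefore work on an event on which Lemma \ref{Lem.P} holds for every $\delta\in\mathcal D$, and on which $\eta$ and the $o_P(1)$ terms are as small as we wish in terms of these constants.

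\medskip
{\it Step 2: Continuous time.} Fix $k\in(k_1,k_2]$. Give step $i$ the duration $b_i$, so that the steps $k_1\le i<k$ fill an interval $[0,t^*)$. For a time $t$ in step $i$, let $\hat t$ be the start of that step, and put
$$
 v(t)=v_i,\quad n(t)=n_i,\quad s(t)=s_i-(t-\hat t)Gv_i,\quad r(t)=As(t).
$$
Then $\|s(t)\|_*\le C_1n(t)$. Since $n(t)>\eps$, (\ref{energy}) gives
\begin{equation}\label{length}
 \zeta\Lambda't^*\le\eps\eta^{-2}.
\end{equation}
Call $t$ \emph{calm} if $n(t)\le\Lambda$. In that case $t-\hat t\le\Lambda'$ and $\|s(t)\|_*\le\Lambda'$. By Lemma \ref{Lem.large}, the integral of $n(t)$ over the other times is at most $\eps\eta^{-2}$, and their measure is at most $\eps\eta^{-2}/\Lambda$.

For $\delta\in\mathcal D$ put $q(t)=QAr(t)=QA^2s(t)$. From $\dot r=-\eta\K v$ and $A\dot r=-m\eta^2v$ we obtain
\begin{equation}\label{deriv}
 \Phi_\delta(r_k)-\Phi_\delta(r_{k_1})=-2\eta^2\int_0^{t^*}v(t)\cdot\big(s(t)-q(t)\big)dt .
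\end{equation}
We must show that this integral is at least $-C\eps\eta^{-2}$ for some $\delta\in\mathcal D$. By Lemma \ref{Lem.P}(a) and (b),
\begin{equation}\label{qprop}
 \|\dot q(t)\|_*\le C_1^2C_\delta\eta^2,\qquad\|q(t)-Qs(t)\|_*\le o_P(1)\|s(t)\|_* .
\end{equation}
By (\ref{weights}) and (\ref{scales}), for all $z\in\R^m$,
\begin{equation}\label{contr}
 \max\{\|Pz\|_*,\|P_Xz\|_*\}\le(1+\zeta/\Lambda')\|z\|_*\le2\|z\|_* .
\end{equation}
In particular, the integrand in (\ref{deriv}) is at most $Cn(t)$ in absolute value.

\medskip
{\it Step 3: Choice of the scale.} Let $\mathcal C$ be the finite set of starting times of calm steps. For $t\in\mathcal C$ and $v\in V$, define the gap
$$
 \Gamma_t(v)=n(t)-v\cdot s(t)\in[0,2\Lambda].
$$
Greedy selection means that $\Gamma_t(v(t))=0$. Put
$$
 H_p(t)=\max\{\Gamma_{t'}(v(t)):t'\in\mathcal C,\ |t'-t|\le\tau_p\}.
$$
This is nondecreasing in $p$ and lies in $[0,2\Lambda]$. Hence there is a $j<J$ for which the integral of $H_{p_{j+1}}(\hat t)-H_{p_j}(\hat t)$ over the calm times is at most $\zeta^2t^*$. Fix this $j$.

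For $t\in\mathcal C$, let $t^+$ attain the maximum in $H_{p_j}(t)$. By (\ref{modulus}), the pair $(n(t^+)-n(t),\,s(t^+)-s(t))$ satisfies (\ref{pattern}) with $p=p_j$. Call its class the \emph{color} of $t$. If two times have the same color, their functions $\Gamma_{t^+}-\Gamma_t$ differ by at most $\zeta$ on $V$.

For any $t\in[0,t^*)$, let $c_p(t)$ be the number of colors that occur within distance $\tau_p$ of $t$. This is nondecreasing in $p$ and at most $N_{p_j}$. Hence there is a $p\in[p_j,p_{j+1})$ with $\int_0^{t^*}(c_{p+1}-c_p)dt\le\zeta t^*$. Fix this $p$, and put $\delta=\delta_p$ and $\tau=\tau_{p+1}/4$.

Call a time $t$ \emph{good} if it is calm and
$$
 H_{p_{j+1}}(\hat t)\le H_{p_j}(\hat t)+\zeta,\qquad c_{p+1}(t)=c_p(t).
$$
By Markov's inequality and (\ref{length}), the set $\mathcal B$ of the other times has measure
\begin{equation}\label{bad}
 |\mathcal B|\le\eps\eta^{-2}/\Lambda+2\zeta t^*\le3\eps\eta^{-2}/\Lambda .
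\end{equation}

\medskip
{\it Step 4: Greedy choices remain locally optimal.} We claim that if $t$ and $u$ are good and $|t-u|\le\tau$, then
\begin{equation}\label{persist}
 v(t)\cdot\big(s(u)-Ps(u)\big)\ge-4\zeta .
\end{equation}
Write $v=v(t)$. We have $|\hat t-u|\le\tau+\Lambda'\le\tau_{p+1}$ and $c_{p+1}(u)=c_p(u)$. So the color of $\hat t$ also occurs at some $t_0\in\mathcal C$ with $|t_0-u|\le\tau_p$. Then
$$
 |t_0^+-\hat t|\le2\tau_p+\tau+\Lambda'\le\tau_{p+1}\le\tau_{p_{j+1}} .
$$
Since $t$ is good, this gives
$$
 \Gamma_{t_0^+}(v)\le H_{p_{j+1}}(\hat t)\le H_{p_j}(\hat t)+\zeta .
$$
On the other hand, the equality of colors and $\Gamma_{\hat t}(v)=0$ give
$$
 \Gamma_{t_0^+}(v)-\Gamma_{t_0}(v)\ge\Gamma_{\hat t^+}(v)-\Gamma_{\hat t}(v)-\zeta=H_{p_j}(\hat t)-\zeta .
$$
Subtracting yields $\Gamma_{t_0}(v)\le2\zeta$. By (\ref{contr}), $v\cdot Ps(t_0)\le n(t_0)+\zeta$, so $v\cdot(s(t_0)-Ps(t_0))\ge-3\zeta$. Finally, (\ref{modulus}) and (\ref{scales}) give
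$$
 \|(I-P)(s(u)-s(t_0))\|_*\le C_1\tau_p\varpi(\delta_p)\le\zeta .
$$
This proves (\ref{persist}).

\medskip
{\it Step 5: One window.} Let $W=[u,u+\tau]\subset[0,t^*)$ have good end points. Put $a=\int_Wv(t)dt$ and $\bar s=\frac12(s(u)+s(u+\tau))$. Then
$$
 |a|_1\le C_1\tau,\qquad\|\bar s\|_*\le\Lambda',\qquad\|Ga\|_\infty=\|s(u)-s(u+\tau)\|_\infty\le2\Lambda'.
$$
Since $\dot s=-Gv$ and $G$ is symmetric,
$$
 \int_Wv\cdot s\,dt=a\cdot s(u)-\tfrac12a\cdot Ga=a\cdot\bar s .
$$
By (\ref{qprop}), we may assume that $\|q(t)-Q\bar s\|_*\le\zeta$ on $W$. Therefore
$$
 \int_Wv\cdot(s-q)\,dt\ge\int_Wv\cdot(\bar s-P\bar s)\,dt+(P_Xa)\cdot\bar s-\zeta\tau .
$$
The integrand on the right is at least $-4\zeta$ at good times, by (\ref{persist}) applied to both end points. It is at least $-3\Lambda'$ at all times, by (\ref{contr}). Lemma \ref{Lem.P}(c) and (\ref{scales}) give
$$
 |(P_Xa)\cdot\bar s|\le\Lambda'\big(C_1\zeta\tau+2\Lambda'C_{\delta,\zeta}\big)\le C\zeta\Lambda'\tau .
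$$
Altogether,
\begin{equation}\label{window}
 \int_Wv\cdot(s-q)\,dt\ge-C\zeta\Lambda'\tau-3\Lambda'|W\cap\mathcal B| .
\end{equation}

\medskip
{\it Step 6: Summation.} Shift the grid $\tau\mathbb Z$ uniformly at random. The expected number of grid points in $\mathcal B$ is $|\mathcal B|/\tau$, and each of them is an end point of two windows. So for some shift, the windows with good end points cover $[0,t^*)$ except for a set $\mathcal R$ of measure at most $2|\mathcal B|+2\tau$. For large $m$ this is at most $7\eps\eta^{-2}/\Lambda$.

By (\ref{window}), (\ref{length}) and (\ref{bad}), these windows contribute at least $-C\eps\eta^{-2}$ to the integral in (\ref{deriv}). The contribution of $\mathcal R$ is bounded in absolute value by
$$
 C\int_{\mathcal R}n(t)dt\le C\big(\Lambda|\mathcal R|+\eps\eta^{-2}\big)\le C\eps\eta^{-2}.
$$
This completes the proof of Proposition \ref{Prop.diss}.
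\end{proof}

\subsubsection{Generalization error analysis}

\begin{proof}[Proof of Theorem \ref{Thm.boost}]
Take $k_0$ from Lemma \ref{Lem.early}. We show that whp
\begin{equation}\label{goal}
 \|(I-A)r_k\|_m\le C\sqrt\eps\qquad\mbox{for all }k\ge k_0 .
\end{equation}
For $k_0\le k\le k_1$, this follows from Lemma \ref{Lem.early} and (\ref{safe1}). For $k\ge k_2$, it follows from $\|r_k\|_m\le\|As_{k_2}\|_m\le C_0\eps$.

Let $k_1\le k\le k_2$. By Lemma \ref{Lem.P}(b), for all $\delta$ in the finite set $\mathcal D$ and uniformly over $\|r\|_m\le1$,
$$
 \Phi_\delta(r)=\langle r,(I-Q)r\rangle_m+o_P(1).
$$
The same lemma gives $QAy=APy+o_P(1)$, so $\|(I-Q)Ay\|_m\le C_0\eps+o_P(1)$. Since $\|r_{k_1}-Ay\|_m\le\eps$, we have $\Phi_\delta(r_{k_1})\le C\eps$ for all $\delta\in\mathcal D$, whp. Proposition \ref{Prop.diss} now gives $\langle r_k,(I-Q)r_k\rangle_m\le C\eps$ for some $\delta\in\mathcal D$, and (\ref{safe2}) proves (\ref{goal}).

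As $\|f_{D,k}\|_m\le2$, Lemma \ref{Lem.transfer} shows that whp $\sup_{k\ge k_0}\|\pi f_{D,k}-f_\rho\|_\rho^2\le C\eps$. The constant $C$ does not depend on $\eps$, so the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{Thm.lasso}}

Fix $\eps\in(0,1)$ and take $\delta=\delta_\eps$. Let $h\in B_R$ with $R=R_\eps$ be given by Lemma \ref{Lem.A}, and let $L\ge3R$. Put $r=y-\hat f_L$, $s=A^{-1}r$ and $n=\|s\|_\infty$, and note that $\|r\|_m\le1$. By first-order optimality, $\hat f_L$ maximizes $\langle r,\cdot\rangle_m$ over $B_L$. So (\ref{pair}) gives
\begin{equation}\label{kkt}
 \langle r,\hat f_L\rangle_m=\eta Ln,\qquad\langle z,\hat f_L\rangle_m\le\eta L\|A^{-1}z\|_\infty\quad\mbox{for all }z\in\R^m .
\end{equation}

Suppose first that $n>2$. Then
$$
 \langle r-Ay,h-\hat f_L\rangle_m\le\eta R(n+1)-\eta L(n-1)\le0 .
$$
Since $r-Ay=(y-Ay-h)+(h-\hat f_L)$, we obtain $\|r-Ay\|_m\le\eps$, and (\ref{safe1}) applies.

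Suppose now that $n\le2$, and put $z=APs$. As $\|Ps\|_\infty\le n$, (\ref{kkt}) gives $\langle z-r,y-r\rangle_m\le0$. By Lemma \ref{Lem.P}(b),
$$
 z=AQs+AP_Xs=Qs+o_P(1)=Qr+o_P(1).
$$
Therefore
$$
 \langle r,(I-Q)r\rangle_m\le\langle r,(I-Q)y\rangle_m+o_P(1)=\langle r,y-Py\rangle_m+\langle s,AP_Xy\rangle_m+o_P(1)\le\eps+o_P(1),
$$
and (\ref{safe2}) applies.

The error terms are uniform in $L$. In both cases, whp $\|(I-A)(y-\hat f_L)\|_m\le2C_0\sqrt\eps$ for all $L\ge3R$. For KReBooT, choose $k_0$ so that $l_k\ge3R$ and $\eps_k\le\eps$ for $k\ge k_0$. Lemma \ref{Lem.track} then gives $\|f_{D,k}\|_m\le3$ and $\|(I-A)(y-f_{D,k})\|_m\le3C_0\sqrt\eps$ for all $k\ge k_0$. Both assertions follow from Lemma \ref{Lem.transfer}. \qed

\subsection{Proof of Theorem \ref{Thm.radial} and Corollary \ref{Cor}}

We first bound the smallest eigenvalue by the classical argument of diagonal dominance at fine scales.

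\begin{lemma}\label{Lem.sep}
Suppose that $\omega(2r)/\omega(r)\to1$ as $r\to0$. The kernel matrix of any finite set with pairwise distances at least $r$ has smallest eigenvalue at least $(1-o(1))\omega(r)$ as $r\to0$, uniformly over such sets.
\end{lemma}

\begin{proof}
Fix $R>1$. At most $(2j+3)^d$ points of the set lie within distance $(j+1)r$ of a given one. For $u\le r/R$, the Gaussian kernel matrix of width $u$ therefore has off-diagonal row sums at most $\eps_R=\sum_{j\ge1}(2j+3)^de^{-R^2j^2}$. Discarding the other widths in (\ref{radial}) shows that the smallest eigenvalue is at least $(1-\eps_R)\nu((0,r/R])$. For $0\le t\le1$ we have $1-e^{-t/R^2}\le2R^{-2}(1-e^{-t})$. Applying this with $t=r^2/(Ru)^2$ for $u>r/R$ gives
$$
 \nu((0,r/R])\ge\omega(r/R^2)-2R^{-2}\omega(r/R).
$$
Divide by $\omega(r)$, let $r\to0$, and then let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.radial}]
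For every nonzero signed measure $\mu$ on $\X$, each Gaussian kernel has a positive double integral against $\mu$. The same is then true of $K$, which proves Assumption \ref{A1}.

The function $\omega$ is increasing, so $\omega(2r)/\omega(r)\to1$ in both cases. Put $T_0=\omega(m^{-1/d})$ and fix $\eps>0$. By (\ref{ball}), whp all distances between inputs are at least $m^{-3/\gamma}$. Finitely many squarings take $m^{-1/d}$ below $m^{-3/\gamma}$. Hence Lemma \ref{Lem.sep} gives, whp, $\sigma_m\ge(1-\eps)T_0$ in case (a), and $\sigma_m\ge cT_0$ in case (b), for a constant $c>0$.

In case (b), the expected fraction of inputs with a neighbor within $m^{-1/d}/R$ is at most $CR^{-d}$. Delete these inputs, apply Lemma \ref{Lem.sep} and interlacing, and let $R$ be arbitrarily large. We conclude that in both cases, whp, all but $\eps m$ eigenvalues are at least $(1-\eps)T_0$. Thus
\begin{equation}\label{lower}
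 \sum_j(1-\sigma_j/T_0)_+\le2\eps m .
\end{equation}

For a suitable $R$, partition $\X$ into at most $\eps m$ sets of diameter at most $Rm^{-1/d}$. Consider the vectors whose entries sum to zero on each set. They form a space of dimension $n\ge(1-\eps)m$. A set containing $c\ge1$ inputs contributes $c-1$ to this dimension. To the trace of the compression of $\K$ to the space, it contributes
$$
 \frac1c\sum_{i\ne j}\omega(\|x_i-x_j\|)\le(c-1)\,\omega(Rm^{-1/d}),
$$
where the sum runs over the inputs in the set. By Ky Fan's principle, the $n$ smallest eigenvalues of $\K$ have mean at most $(1+\eps)T_0$ for large $m$. Together with (\ref{lower}), this shows that the sum of $|\sigma_j/T_0-1|$ over these eigenvalues is at most $5\eps m$.

As $\eps$ is arbitrary, the empirical distribution of $\sigma_j/T_0$ converges in probability to the point mass at $1$. In particular $T/T_0\to1$. With the bound on $\sigma_m$, this proves Assumption \ref{A2}.
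\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
We use three facts from \citet[Chapters 6 and 7]{SSV}. The function $\log(1+t)$ is a complete Bernstein function. A complete Bernstein function of a Stieltjes function is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function.

Since $\log(1+1/t)=\int_0^1(t+u)^{-1}du$ is a Stieltjes function, $t\mapsto\omega(\sqrt t)$ is a Bernstein function for both kernels. It increases from $0$ to $1$. So $1-\omega(\sqrt t)$ is completely monotone, and Bernstein's theorem gives (\ref{radial}). The first kernel has $\omega(r)\sim1/\log\log(1/r)$ and falls under case (a). The second has $\omega(r)\sim1/(2\log(1/r))$ and falls under case (b), since Young's inequality gives (\ref{ball}) with $\gamma=d$ for a square integrable density.
\end{proof}

\subsection{Proof of Theorem \ref{Thm.counter}}

{\it Step 1: Construction.} Let $\X=\{0,1\}^{\mathbb N}$ carry the uniform distribution. Let $E_j(x,x')$ be the indicator that $x$ and $x'$ agree in their first $6^j$ coordinates. For $p!\le j<(p+1)!$ with $p\ge1$, let $\vartheta_j(x)$ be $1$ or $1/\kappa$ according as coordinate number $6^{p!}$ of $x$ is $0$ or $1$. Define
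$$
 K(x,x')=\sum_{j\ge1}\frac{\vartheta_j(x)E_j(x,x')}{j(j+1)} .
$$
The function $\vartheta_j$ depends only on the first $6^j$ coordinates, so $K$ is a Mercer kernel with $K(x,x)\le1$. It is universal because $\mathcal H_K$ contains the indicators of all cylinders.

Let $y$ be independent of $x$ and take the values $\kappa$, $-2\kappa$ and $-1$. Let their probabilities $p_1,p_2,p_3>0$ be determined by
\begin{equation}\label{probs}
 (\kappa-1)p_1=(\kappa^2+2\kappa-1)p_2,\qquad p_3=\tfrac12(\kappa+1)(p_1-p_2).
\end{equation}
Take $M=2\kappa$. For $\vartheta$ uniform on $\{1,1/\kappa\}$ and independent of $y$, let $r^*$ be $y$ clipped to $[-1/\vartheta,1/\vartheta]$, and put $b=(y-r^*)/\vartheta$. The equations (\ref{probs}) say exactly that $Eb=0$ and $Er^*=0$. Moreover,
$$
 |\vartheta r^*|\le1,\qquad\vartheta r^*b=|b|,\qquad f_\rho=E[\vartheta b]=E[(\vartheta-1)b]=\tfrac12\kappa(\kappa-1)p_2>0 .
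$$

\noindent{\it Step 2: Proof of (i) and (ii).} Let $j$ be the smallest integer with $2^{6^j}\ge m^3$. Whp no two inputs agree in their first $6^j$ coordinates. Then $j\K=\Delta+R$, where $\Delta$ collects the terms of index at least $j$ and is diagonal with entries in $[1/\kappa,1]$, and $R\succeq0$ collects the rest. The term of index $j-1$ has trace at most $m/(j-1)$. The earlier terms have total rank at most $2^{6^{j-2}}\le\sqrt m$. So all but $o(m)$ eigenvalues of $R$ are $o(1)$, and Weyl's inequalities give (i).

Put $A=(j\K)^{-1}$ for the rest of the proof. Then $0\preceq A\preceq\Delta^{-1}\preceq\kappa I$. From $\Delta^{-1}-A=\Delta^{-1}RA$ we get ${\rm tr}(\Delta^{-1}-A)^2=o(m)$. The proof of Lemma \ref{Lem.A}, with $\Delta^{-1}$ in place of $I$ and $1/j$ in place of $T$, gives
$$
 Ay=\Delta^{-1}(y-f_\rho)+o_P(1).
$$
We also have $\frac1m\sum_i(A_{ii}-\Delta_{ii}^{-1})^2=o_P(1)$. The interpolant of the sample without its $i$-th point takes the value $y_i-(Ay)_i/A_{ii}$ at $x_i$. For a uniformly random $i$, this value converges in probability to $f_\rho$. By exchangeability, it has the law of the interpolant of $m-1$ points at an independent input. Bounded convergence gives (ii).

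\medskip
\noindent{\it Step 3: Proof of (iii).} Take $j=p!$ and $m=2^{6^j/3}$, and let $p\to\infty$. Call the $\sqrt m$ cylinders of length $6^{j-1}$ cells. The entry $R_{il}$ depends only on the cells of $x_i$ and $x_l$. We have $\Delta_{ii}=\vartheta_j(x_i)+O(1/p)$, and $\vartheta=\vartheta_j(x)$ is independent of the cell and of $y$.

Let $\psi$ be a bounded function of $(\vartheta,y)$ with mean zero. Subtracting its sample mean in each cell produces a vector $\tilde\psi=\psi+o_P(1)$ with $R\tilde\psi=0$. Thus $A\Delta\tilde\psi=\tilde\psi$, and so $A(\vartheta\psi)=\psi+o_P(1)$. In particular,
\begin{equation}\label{cert}
 A(\vartheta b)=b+o_P(1),\qquad A(\vartheta r^*)=r^*+o_P(1).
\end{equation}

The coefficient vector of $f\in\mathcal H_{K,D}$ is $jAf$. Let $k_m$ be the first $k$ with $l_k\ge jmE|b|$, so that $l_{k_m}/(jm)\to E|b|$, and put $f=f_{D,k_m}$. Let $F\in\mathcal H_{K,D}$ interpolate the values $\vartheta b=y-r^*$. By (\ref{cert}), $(1-o_P(1))F\in B_{l_{k_m}}$. Lemma \ref{Lem.track} therefore gives
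$$
 \|y-f\|_m^2\le\|r^*\|_m^2+o_P(1).
$$
By (\ref{cert}) again and $f\in B_{l_{k_m}}$,
$$
 \langle r^*,f\rangle_m=\langle\vartheta r^*,Af\rangle_m+o_P(1)\le E|b|+o_P(1)=\langle r^*,F\rangle_m+o_P(1).
$$
Since $\|y-f\|_m^2=\|r^*\|_m^2+2\langle r^*,F-f\rangle_m+\|F-f\|_m^2$, these two bounds give $f=F+o_P(1)$. Consequently
$$
 RAf=f-\Delta Af=F-\vartheta b+o_P(1)=o_P(1).
$$
The vector $RAf$ lists the sample values of the part $f^\circ$ of $f$ that comes from the terms of $K$ of index less than $j$. The function $f^\circ$ is constant on cells. By Chernoff's bound, whp every cell contains at least half its expected number of inputs, so $\|f^\circ\|_\rho=o_P(1)$. Finally, $f=f^\circ$ outside $m$ cylinders of length $6^j$, whose total measure is at most $m^{-2}$. Hence $\|\pi_Mf\|_\rho=o_P(1)$, and bounded convergence proves (iii). \qed

\end{document}
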